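\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\eps}{\epsilon^{\lambda}}
\newcommand{\hzm}{\tilde m^{p}}
\newcommand{\hzn}{\tilde n^{q}}

\title{On the Structure of Optimal Two-Sided Prices under Congestion:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an Internet access provider charges both end-users and content providers, the traffic it carries is determined by a congestion equilibrium. Wang, Ma and Xu gave necessary conditions for its prices to maximize profit, and for them to maximize welfare subject to zero profit. Their proof differentiates the equilibrium and carries the derivatives through a chain of intermediate results. In this paper, we obtain both conditions from a one-line inequality, with no implicit differentiation. Substituting the optimal value into the congestion term gives an explicit function that lies below the objective and touches it at the optimum. We use the original model and assume only what the formulas presuppose: the demand hazard rates exist at the optimum and, for welfare, the surpluses are finite. We also give a short derivation of the accompanying sensitivity results, at nondegenerate optima and under the smoothness and sign conditions used in their original proofs.
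\end{abstract}

\section{Introduction}

An Access Provider (AP) that connects end-users with Content Providers (CPs) can charge both sides for each unit of traffic. Lower prices attract more demand, but the resulting congestion suppresses part of it. The throughput on which the AP earns revenue is therefore the solution of a fixed-point equation, and it usually has no closed form.

Wang, Ma and Xu \cite{wmx} modeled this feedback and determined the structure of optimal prices. Their main result has two parts. Profit-optimal prices make the demand hazard rates of the two sides equal and obey a Lerner formula \cite[Theorem~4.2]{wmx}. Welfare-optimal prices, under a zero-profit constraint, put the hazard rates in a ratio fixed by the two sides' surpluses and an elasticity of throughput \cite[Theorem~4.4]{wmx}. The proof first works out how the equilibrium responds to a change of prices. It introduces a gap between the supply of and demand for throughput, differentiates it implicitly, and then computes derivatives of congestion, throughput, profit and welfare in turn.

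In this paper, we show that this calculation can be skipped. Both objectives have the form $a\lambda$, where $a$ is a payoff per unit of traffic and the throughput $\lambda$ solves $\lambda=D\,r(\lambda)$. Here $D$ is the demand in the absence of congestion and $r$ is nonincreasing. If $V$ is the optimal value and $a>0$, then $\lambda\le V/a$, and hence
\[
a\,D\,r(V/a)\;\le\;a\,D\,r(\lambda)\;=\;a\lambda\;\le\;V ,
\]
with equality at the optimum. So the optimal prices also maximize the leftmost expression, \emph{in which the equilibrium no longer appears}. Setting its logarithmic derivative to zero gives the pricing formulas. Our contributions are as follows.

\begin{itemize}
\item We turn the inequality into one optimality condition for any objective $a\lambda$, valid at a local maximum where $a$ and $D$ are positive and differentiable (Lemma~\ref{lem:main}).
\item We deduce both structure theorems in full by substituting two choices of $a$ (Theorems~\ref{thm:profit} and~\ref{thm:welfare}). They hold at every local optimum where the hazard rates exist and, for welfare, the surpluses are finite. No concavity or monotone hazard rate is needed.
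\item As a supplement, we derive the four sensitivity corollaries of \cite{wmx} from one sign rule (Proposition~\ref{prop:sign}, Corollaries~\ref{cor:mu} and~\ref{cor:s}). Like the original proofs, this part needs second derivatives, a nondegenerate optimum and sign conditions on certain derivatives.
\end{itemize}

All proofs are in the appendix, and none relies on a result of \cite{wmx}.

\section{Related Work}

Rochet and Tirole \cite{rt} derived the profit-optimal and welfare-optimal price structures for a platform without congestion, which is the case $r\equiv1$. Their objective is an explicit product, and we follow them in differentiating its logarithm. Ma \cite{ma} analyzed a congested access network by differentiating a throughput gap function. Wang, Ma and Xu \cite{wmx} applied that method to two-sided pricing, and the model and all pricing formulas below are theirs. A sequel \cite{wxm} treats two classes of peering and states its optimality conditions through elasticities of the equilibrium loads.

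The only earlier proof of the structure theorems that we know is the one in \cite{wmx}. It draws on six preliminary results: Theorems~3.6 and~3.8 and Propositions~3.7, 3.9, 4.1 and~4.3. Of these we need only the existence and uniqueness of the equilibrium, which we verify directly. Lemma~\ref{lem:main} takes the place of the other five. Those results also describe the network at non-optimal prices, which is of separate interest and is not our subject.

Two familiar ideas lie behind our argument. Treating the optimal value as a constant in an auxiliary problem is the device of Jagannathan \cite{jag} and Dinkelbach \cite{din} for maximizing a ratio. Proving differentiability at a point by trapping a function between two differentiable ones is known from envelope theorems; see Benveniste and Scheinkman \cite{bs} and the differentiable sandwich lemma of Clausen and Strub \cite{cs}. What we add is the lower bound that removes the congestion fixed point. The quadratic-form argument for Proposition~\ref{prop:sign} is standard comparative statics in the manner of Samuelson \cite{sam}.

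\section{Network Model}\label{sec:model}

In this section, we recall the model of \cite{wmx} and write its equilibrium as one equation.

\subsection{Basic Terms}

\begin{definition}[Hazard Rate and Elasticity]
Where $y$ is positive and differentiable in $x$, its hazard rate is $\tilde y^{x}\triangleq-\frac1y\frac{\partial y}{\partial x}$ and its elasticity is $\epsilon^{y}_{x}\triangleq x\,\tilde y^{x}$.
\end{definition}

We apply these terms to nonincreasing functions of a price. At nonnegative prices, $\epsilon^y_x$ thus agrees with the absolute value $|\frac xy\frac{\partial y}{\partial x}|$ used in \cite{wmx}. The signed form covers negative prices too.

\subsection{Two-Sided Demand}

The AP charges users $p$ and CPs $q$ per unit of traffic, and each unit costs it $c\ge0$. Users' per-unit values $v$ have density $f_u(v)$. CPs have a desirable throughput $u$ and a per-unit value $v$, with density $f_c(u,v)$. A participant is active when its value exceeds its price. The user population and the desirable throughput per user are then
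\[
m(p)\triangleq\int_p^\infty f_u(v)\,dv
\quad\text{and}\quad
n(q)\triangleq\int_q^\infty\!\!\int_0^\infty u f_c(u,v)\,du\,dv .
\]
These demands are taken to be finite, so they are continuous and nonincreasing. We call their product $D\triangleq m(p)n(q)$ the \emph{load}.

\subsection{Congestion Equilibrium}

At a congestion level $\phi$, a fraction $\rho(\phi)$ of the load is carried. A throughput $\lambda$ on a network of capacity $\mu$ causes the congestion $\Phi(\lambda,\mu)$. The following assumption of \cite{wmx} is in force throughout.

\begin{assumption}\label{ass:model}
The functions $\rho\colon\mathbb R_+\to(0,1]$ and $\Phi\colon\mathbb R_+^2\to\mathbb R_+$ are continuously differentiable. The gain $\rho$ decreases from $\rho(0)=1$ toward $0$, while $\Phi$ increases in $\lambda$ and decreases in $\mu$.
\end{assumption}

An equilibrium is a pair $(\lambda,\varphi)$ with $\lambda=D\rho(\varphi)$ and $\varphi=\Phi(\lambda,\mu)$. Put $r(x)\triangleq\rho(\Phi(x,\mu))$, which is positive, nonincreasing and differentiable. Eliminating $\varphi$ leaves
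\begin{equation}\label{eq:fix}
\lambda=D\,r(\lambda).
\end{equation}
The function $x/r(x)$ is continuous and increases strictly from $0$ to $\infty$. Hence \eqref{eq:fix} has exactly one solution, which increases with $D$ and is positive when $D>0$.\footnote{For the M/M/1 delay $\Phi=1/(\mu-\lambda)$, the same statement holds with $x$ restricted to $[0,\mu)$. Our proofs use $r$ only near the equilibrium throughput, so they cover this case too.}

Let $\Lambda(\cdot,\mu)$ be the inverse of $\Phi(\cdot,\mu)$. The \emph{elasticity of system throughput} is defined in \cite[Equation~(1)]{wmx} as the number
\begin{equation}\label{eq:epsdef}
\eps\triangleq\Big(1+D\,\frac{|\rho'(\varphi)|}{\partial\Lambda/\partial\varphi}\Big)^{-1}\in(0,1],
\end{equation}
where $1/(\partial\Lambda/\partial\varphi)=\partial\Phi/\partial\lambda$ may be zero. Since $r'=\rho'\,\partial\Phi/\partial\lambda$ and $D=\lambda/r(\lambda)$, this definition reads
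\begin{equation}\label{eq:eps}
\frac1{\eps}=1-\frac{\lambda\,r'(\lambda)}{r(\lambda)} .
\end{equation}

\section{Structure of Optimal Prices}\label{sec:structure}

With the model in place, we fix the capacity and state one optimality condition. We then specialize it to profit and to welfare.

\subsection{A Common Optimality Condition}

\begin{lemma}\label{lem:main}
Let $a(t)$ and $D(t)$ be defined near $t_0\in\mathbb R$, and be positive and differentiable at $t_0$. Let $\lambda(t)$ solve \eqref{eq:fix} for the load $D(t)$. If $a\lambda$ has a local maximum at $t_0$, then $\lambda$ is differentiable at $t_0$, and there
\begin{equation}\label{eq:main}
\frac{a'}{a}=-\frac{\lambda'}{\lambda}=-\eps\,\frac{D'}{D}.
\end{equation}
\end{lemma}

Lemma~\ref{lem:main} says that at an optimum, the relative gain in per-unit payoff equals the relative loss of load, discounted by $\eps$. The discount has a simple source. The payoff $a$ occurs twice in the lower bound $aD\,r(V/a)$, and its two occurrences produce the two terms on the right of \eqref{eq:eps}. Note that the differentiability of $\lambda$ is a conclusion of the lemma and need not be established beforehand.

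\subsection{Profit-Optimal Prices}

The AP chooses $(p,q)$ to maximize its profit $U\triangleq(p+q-c)\lambda$. As in \cite{wmx}, no bounds are placed on the prices. If bounds are added, both theorems below apply to optima strictly inside them.

\begin{theorem}[{\cite[Theorem 4.2]{wmx}}]\label{thm:profit}
Let $(p,q)$ be a local maximizer of $U$ at which the hazard rates $\hzm$ and $\hzn$ exist. Then $p+q>c$,
\begin{equation}\label{eq:hazard}
\hzm=\hzn=\frac1{(p+q-c)\,\eps},
\end{equation}
and
\begin{equation}\label{eq:lerner}
\frac{p+q-c}{p+q}=\frac1{\epsilon^\lambda_p+\epsilon^\lambda_q}=\frac1{\eps\,(\epsilon^m_p+\epsilon^n_q)} .
\end{equation}
\end{theorem}

Theorem~\ref{thm:profit} is Lemma~\ref{lem:main} with $a=p+q-c$, applied to each price. To illustrate, take the example $\rho(\phi)=e^{-\phi}$, $\Phi=\lambda/\mu$, $m=1-p$ and $n=(1-q)^2$ from \cite{wmx}. The throughput solves a transcendental equation, but the lower bound is the elementary function
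\[
(p+q-c)(1-p)(1-q)^2\exp\Big(-\frac{V}{\mu(p+q-c)}\Big).
\]
At an optimum in $(0,1)^2$ the exponent equals $-\varphi$, and the first-order conditions are $\frac1{1-p}=\frac2{1-q}=\frac{1+\varphi}{p+q-c}$. They give $p=\frac{\varphi+c+2}{\varphi+4}$ and $q=\frac{\varphi+2c}{\varphi+4}$, in agreement with \cite[Equation~(6)]{wmx}.

\subsection{Welfare-Optimal Prices}

The surpluses of the two sides, assumed finite, are
\[
S_m(p)\triangleq\int_p^\infty(v-p)f_u(v)\,dv
\quad\text{and}\quad
S_n(q)\triangleq\int_q^\infty\!\!\int_0^\infty(v-q)\,u f_c(u,v)\,du\,dv .
\]
Per unit of traffic, the two sides receive $s_m\triangleq S_m/m$ and $s_n\triangleq S_n/n$, which are positive wherever the demands are. The regulator holds the AP to zero profit by imposing $p+q=c$, and maximizes the welfare $W\triangleq(s_m+s_n)\lambda$ on that line. Below, a proportion $x_1:x_2=y_1:y_2$ means $x_1y_2=x_2y_1$, so zero terms are allowed.

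\begin{theorem}[{\cite[Theorem 4.4]{wmx}}]\label{thm:welfare}
Let $(p,q)$ be a local maximizer of $W$ on the line $p+q=c$ at which the hazard rates $\hzm$ and $\hzn$ exist. Then
\begin{equation}\label{eq:welfare}
\hzm:\hzn=\Big(\eps-1+\frac{s_m}{s_m+s_n}\Big):\Big(\eps-1+\frac{s_n}{s_m+s_n}\Big).
\end{equation}
\end{theorem}

Theorem~\ref{thm:welfare} is Lemma~\ref{lem:main} with $a=s_m+s_n$, applied along the line. When $\eps=1$, it becomes the condition $\hzm:\hzn=s_m:s_n$ of Rochet and Tirole \cite{rt}.

\medskip
\noindent\textbf{Summary of Implications:} The AP and the regulator obey the same rule \eqref{eq:main} with different per-unit payoffs. Moving a charge from one side to the other leaves the AP's margin unchanged, so the load must be stationary and the hazard rates must agree (Theorem~\ref{thm:profit}). The same move generally changes $s_m+s_n$, so the regulator trades surplus against load at the rate $\eps$ (Theorem~\ref{thm:welfare}).

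\section{Sensitivity of Optimal Prices}\label{sec:sens}

The structure theorems are independent of this section, in which we let a parameter $\theta$ vary. It is either the capacity $\mu$ or the users' congestion sensitivity $s$, which enters through a gain $\rho(\phi,s)$. The statements now concern derivatives of the equilibrium and of the optimum, so here we do differentiate implicitly.

\begin{assumption}\label{ass:reg}
Near the optimum considered, $m$ and $n$ are positive, the functions $m,n,\rho,\Phi$ are twice continuously differentiable, and $\partial\Phi/\partial\lambda>0>\partial\Phi/\partial\mu$. At the optimum, the Hessian of the objective in the free prices is nonsingular. For a profit optimum, moreover, $d\hzm/dp>0$ and $d\hzn/dq>0$.
\end{assumption}

The free prices are $(p,q)$ for profit and $p$ alone for welfare. Assumption~\ref{ass:reg} spells out conditions used in the proofs of \cite{wmx}, which take second derivatives, divide by the Hessian determinant and read monotonicity as a strict sign of the derivative. Under it, a local optimum extends to a locally unique differentiable curve of local optima as $\theta$ varies. We denote this curve by $(p^*,q^*)$ for profit and $(p^\circ,q^\circ)$ for welfare. We write $e_\theta$ for the derivative of $\eps$ in $\theta$ when the prices are held at the optimum and the equilibrium adjusts.

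\begin{proposition}\label{prop:sign}
Under Assumption~\ref{ass:reg}, the profit-optimal prices satisfy
\begin{equation}\label{eq:sp}
\sgn\frac{\partial p^*}{\partial\theta}=\sgn\frac{\partial q^*}{\partial\theta}=\sgn(-e_\theta)
\quad\text{and}\quad
\frac{\partial p^*}{\partial\theta}:\frac{\partial q^*}{\partial\theta}=\frac{d\hzn}{dq}:\frac{d\hzm}{dp},
\end{equation}
and the welfare-optimal prices satisfy
\begin{equation}\label{eq:sw}
\sgn\frac{\partial p^\circ}{\partial\theta}=-\sgn\frac{\partial q^\circ}{\partial\theta}=\sgn(\hzm-\hzn)\cdot\sgn(-e_\theta).
\end{equation}
\end{proposition}

Proposition~\ref{prop:sign} expresses one principle: when a parameter raises $\eps$, optimal prices move in a direction that raises the load, unless the load is stationary. It remains to find the sign of $e_\theta$ for each parameter.

\subsection{Effect of Capacity}

In the proofs of \cite{wmx}, $\partial\eps/\partial\varphi$ is the rate of change of $\eps$ when prices are fixed and congestion is varied by means of capacity. In our notation, $\partial\eps/\partial\varphi\triangleq e_\mu/(\partial\varphi/\partial\mu)$.

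\begin{corollary}[{\cite[Corollaries 5.2 and 5.3]{wmx}}]\label{cor:mu}
Under Assumption~\ref{ass:reg}, Equations \eqref{eq:sp} and \eqref{eq:sw} hold for $\theta=\mu$ with $\sgn(-e_\mu)=\sgn(\partial\eps/\partial\varphi)$.
\end{corollary}

Thus added capacity raises both profit-optimal prices if $\partial\eps/\partial\varphi>0$, and lowers both if $\partial\eps/\partial\varphi<0$.

\subsection{Effect of Congestion Sensitivity}

\begin{corollary}[{\cite[Corollaries 5.5 and 5.6]{wmx}}]\label{cor:s}
Under Assumption~\ref{ass:reg}, suppose that at the optimum
\[
\frac{\partial\eps}{\partial\varphi}>0,\qquad
\frac{\partial\rho}{\partial s}<0,\qquad
\frac{\partial^2\rho}{\partial\phi\,\partial s}\le0,\qquad
\frac{\partial^2\Lambda}{\partial\phi\,\partial\mu}\ge0 .
\]
Then \eqref{eq:sp} and \eqref{eq:sw} hold for $\theta=s$ with $\sgn(-e_s)=1$.
\end{corollary}

The proof in \cite{wmx} takes $\partial^2\rho/\partial\phi\,\partial s<0$ at all congestion levels and integrates to obtain $\partial\rho/\partial s<0$. Corollary~\ref{cor:s} asks for the signs only at the equilibrium in question.

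\section{Conclusions}

In this paper, we reproved the necessary conditions of Wang, Ma and Xu for profit-optimal and zero-profit welfare-optimal prices. Optimality bounds the throughput at nearby prices, and this bound can replace the equilibrium inside the congestion term. Both conditions then follow by differentiating one explicit product. At smooth nondegenerate optima, and under the stated sign conditions, the four sensitivity results reduce to the sign of a single derivative of $\eps$.

\appendix
\section{Proofs of the Results}

\subsection{Structure of Optimal Prices}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:main}}]
Let $V\triangleq a(t_0)\lambda(t_0)$. For $t$ near $t_0$, we have $a,D>0$ and $\lambda\le V/a$. Since $r$ is nonincreasing, \eqref{eq:fix} gives
\begin{equation}\label{eq:sandwich}
G\triangleq a\,D\,r(V/a)\;\le\;a\,D\,r(\lambda)\;=\;a\lambda\;\le\;V,
\end{equation}
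with equality throughout at $t_0$. Thus $G$, which is differentiable at $t_0$, has a local maximum there. At $t_0$ we have $V/a=\lambda$ and $(V/a)'=-\lambda a'/a$, so by \eqref{eq:eps},
\[
0=\frac{G'}{G}=\frac{a'}a+\frac{D'}D-\frac{\lambda r'(\lambda)}{r(\lambda)}\,\frac{a'}a=\frac1{\eps}\,\frac{a'}a+\frac{D'}D .
\]
Moreover, \eqref{eq:sandwich} shows that $0\le V-a\lambda\le V-G=o(|t-t_0|)$, so $a\lambda$ has derivative zero at $t_0$. Hence $\lambda=(a\lambda)/a$ is differentiable there, with $\lambda'/\lambda=-a'/a$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:profit}}]
Let $a=p+q-c$. Since the hazard rates exist, $D$ and $\lambda$ are positive near $(p,q)$. If $a=0$, a small increase in $p$ makes the profit positive. If $a<0$, it lowers the loss per unit without raising $\lambda$. Both contradict optimality, so $a>0$. Lemma~\ref{lem:main}, with $t=p$ and then $t=q$, gives
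\[
\frac1a=-\frac1\lambda\frac{\partial\lambda}{\partial p}=\eps\hzm
\quad\text{and}\quad
\frac1a=-\frac1\lambda\frac{\partial\lambda}{\partial q}=\eps\hzn ,
\]
which proves \eqref{eq:hazard}. Multiplying these by $p$ and $q$ and adding, we get $(p+q)/a=\epsilon^\lambda_p+\epsilon^\lambda_q=\eps(\epsilon^m_p+\epsilon^n_q)$. As $p+q>c\ge0$, we may take reciprocals to obtain \eqref{eq:lerner}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:welfare}}]
Exchanging the order of integration gives $S_m(p)=\int_p^\infty m(v)\,dv$. Hence $S_m'=-m$ and $s_m'=s_m\hzm-1$. Likewise, $s_n'=s_n\hzn-1$. Lemma~\ref{lem:main}, with $t=p$, $q=c-t$ and $a=s_m+s_n>0$, gives
\[
\frac{s_m\hzm-s_n\hzn}{a}=\eps\,(\hzm-\hzn),
\quad\text{that is,}\quad
\hzm\Big(\eps-\frac{s_m}a\Big)=\hzn\Big(\eps-\frac{s_n}a\Big).
\]
Since $s_m/a+s_n/a=1$, this is \eqref{eq:welfare}.
\end{proof}

\subsection{Sensitivity of Optimal Prices}

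\begin{proof}[\textbf{Proof of Proposition~\ref{prop:sign}}]
The function $x/r(x)$ has a positive derivative, so $\lambda$ is twice continuously differentiable in $(D,\theta)$. For fixed $\theta$, differentiating $\log\lambda-\log r(\lambda)=\log D$ and using \eqref{eq:eps} gives $d\log\lambda=\eps\,d\log D$. In the free prices $z$, we therefore have
\[
\nabla\log(a\lambda)=\nabla\log a+\eps\,\nabla\log D ,
\]
and on the right only $\eps$ depends on $\theta$. At the optimum, the Hessian $H$ of $\log(a\lambda)$ is a positive multiple of that of $a\lambda$. Being negative semidefinite and nonsingular, it is negative definite. The implicit function theorem gives a locally unique curve $z(\theta)$ of critical points, which remain local maxima. With a dot for $d/d\theta$, it satisfies $H\dot z=-e_\theta\nabla\log D$. If the right side is zero, then $\dot z=0$. Otherwise $\dot z\ne0$, and
\begin{equation}\label{eq:quad}
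-e_\theta\,(\hzm\dot p+\hzn\dot q)=e_\theta\,\nabla\log D\cdot\dot z=-\dot z^{\top}H\dot z>0 .
\end{equation}

For profit, Theorem~\ref{thm:profit} gives $\hzm=\hzn>0$ along the curve, so $\nabla\log D\neq0$. Differentiating the equality gives $\frac{d\hzm}{dp}\dot p=\frac{d\hzn}{dq}\dot q$. This is the proportion in \eqref{eq:sp}, and it shows that $\dot p$ and $\dot q$ have the same sign. That sign is zero if $e_\theta=0$, and is $\sgn(-e_\theta)$ by \eqref{eq:quad} otherwise.

For welfare, $\dot q=-\dot p$ and $\nabla\log D=\hzn-\hzm$. So $H\dot p=e_\theta(\hzm-\hzn)$ with a scalar $H<0$, which proves \eqref{eq:sw}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollaries~\ref{cor:mu} and~\ref{cor:s}}]
Fix the prices, and let subscripts on $\Lambda,\rho,\varphi$ and $K$ denote partial derivatives. Assumption~\ref{ass:reg} gives $\Lambda_\phi,\Lambda_\mu>0$. Differentiating $\Lambda(\varphi,\mu)=D\rho(\varphi,s)$, we get
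\[
(\Lambda_\phi-D\rho_\phi)\,\varphi_\mu=-\Lambda_\mu
\quad\text{and}\quad
(\Lambda_\phi-D\rho_\phi)\,\varphi_s=D\rho_s ,
\]
where the factor in parentheses is positive. So $\varphi_\mu<0$, which proves Corollary~\ref{cor:mu}.

Under the hypotheses of Corollary~\ref{cor:s}, we also have $\varphi_s<0$ and $e_\mu<0$. Write \eqref{eq:epsdef} as $\eps=1/(1+DK)$, where $K(\phi,\mu,s)\triangleq-\rho_\phi/\Lambda_\phi$ is evaluated at $\phi=\varphi$. The conditions on the mixed derivatives give $K_\mu\le0\le K_s$. Now $e_\mu<0$ means that $K_\phi\varphi_\mu+K_\mu>0$, which forces $K_\phi<0$. Therefore $K_\phi\varphi_s+K_s>0$, that is, $e_s<0$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{bs} L.~M. Benveniste and J.~A. Scheinkman. On the differentiability of the value function in dynamic models of economics. \emph{Econometrica} 47(3):727--732, 1979.

\bibitem{cs} A. Clausen and C. Strub. Reverse calculus and nested optimization. \emph{Journal of Economic Theory} 187, 2020.

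\bibitem{din} W. Dinkelbach. On nonlinear fractional programming. \emph{Management Science} 13(7):492--498, 1967.

\bibitem{jag} R. Jagannathan. On some properties of programming problems in parametric form pertaining to fractional programming. \emph{Management Science} 12:609--615, 1966.

\bibitem{ma} R.~T.~B. Ma. Subsidization competition: Vitalizing the neutral Internet. arXiv:1406.2516, 2014.

\bibitem{rt} J.-C. Rochet and J. Tirole. Platform competition in two-sided markets. \emph{Journal of the European Economic Association} 1(4):990--1029, 2003.

\bibitem{sam} P.~A. Samuelson. \emph{Foundations of Economic Analysis}. Harvard University Press, 1947.

\bibitem{wmx} X. Wang, R.~T.~B. Ma and Y. Xu. On optimal two-sided pricing of congested networks. arXiv:1704.03641, 2017.

\bibitem{wxm} X. Wang, Y. Xu and R.~T.~B. Ma. Paid peering, settlement-free peering, or both? arXiv:1801.00095, 2018.

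\end{thebibliography}

\end{document}
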